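# A short proof of a corrected support theorem for dependent tail-free processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Proposition 2 of Jara & Hanson (2011) asserts that a logistic dependent tail-free process gives positive probability to every uniform Kullback–Leibler neighbourhood of a family of densities whose conditional logits lie in the reproducing kernel Hilbert spaces of the prior. We show that this is false as printed, and can fail even when every member of the family is the centring distribution. Keeping the published hypotheses, we give necessary and sufficient conditions for the conclusion. The proof is short and rests on one identity for the divergence between Bernoulli distributions. If the predictor space is compact and the underlying Gaussian processes share a correlation function, the conclusion holds exactly when the divergence of the family from the centring distribution is finite and continuous in the predictor.

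*Some key words:* Bayesian nonparametrics; Density regression; Gaussian process; Kullback–Leibler support; Polya tree; Zero-one law.

## 1. INTRODUCTION

Suppose that a real response has distribution $G_x^0$ when its predictors take the value $x$ in a bounded set $\mathcal X\subset\mathbb R^q$, and that the unknown family is modelled by random distributions $\{G_x:x\in\mathcal X\}$. Write $D(P,Q)=\int\log(dP/dQ)\,dP$ for the Kullback–Leibler divergence. Since Schwartz (1965), positive prior probability of Kullback–Leibler neighbourhoods has been the usual starting point for proofs of posterior consistency. The uniform version of this property is

$$
\operatorname{pr}\Big\{\sup_{x\in\mathcal X}D(G_x^0,G_x)<\alpha\Big\}>0\quad\text{for every }\alpha>0. \tag{1}
$$

Without predictors, the question is classical. Lavine (1994) established the property for Polya trees. He showed that the first levels of the tree match the target with positive probability, and that the remaining levels contribute little. For $\operatorname{beta}(c_m,c_m)$ splits at level $m$, and a target at finite divergence from the centring distribution, $\sum c_m^{-1/2}<\infty$ suffices (Ghosal et al., 1999), as does the weaker condition $\sum c_m^{-1}<\infty$ (Ghosal & van der Vaart, 2017, Ch. 7). Watson et al. (2014) used level-by-level expansions to compute moments of the divergence between a finite Polya tree and its centring distribution. With predictors, Barrientos et al. (2012) studied the support of dependent Dirichlet processes. Jara & Hanson (2011) introduced tail-free processes whose splits are transformed Gaussian processes, and their principal theoretical result, Proposition 2, asserts (1) for these priors.

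That assertion cannot be proved in its printed form, because it has counterexamples. We prove instead that, under the printed hypotheses, (1) is equivalent to three conditions, none of which can be dropped. We then reduce these to a single condition on the target when the paths are uniformly continuous and satisfy a moment bound. We have not had access to the supplementary proof of Jara & Hanson, so our comments concern their statement only.

We retain Lavine's division of the tree into early and late levels. The simplification is in the late levels. We expand the divergence into nonnegative terms and add each term to its mirror image, in which the Gaussian process has the opposite sign. The interaction between the target logit and the random logit then cancels exactly. No signed series or limit of random densities has to be controlled, and the same identity gives both sufficiency and necessity. No result of Jara & Hanson is used.

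## 2. THE SUPPORT OF DEPENDENT TAIL-FREE PROCESSES

### 2·1. *The process and the published statement*

Let $G_\theta$ be a centring distribution with a continuous, strictly increasing distribution function, such as a normal distribution. Let $\epsilon$ range over finite binary words, including the empty word $\varnothing$, and let $|\epsilon|$ be its length. The dyadic quantiles of $G_\theta$ define intervals $B_\epsilon$ that generate the Borel sets and satisfy

$$
B_\varnothing=\mathbb R,\qquad B_\epsilon=B_{\epsilon0}\cup B_{\epsilon1},\qquad G_\theta(B_\epsilon)=2^{-|\epsilon|}.
$$

Put $h(t)=e^t/(1+e^t)$, and let $\|\cdot\|$ be the supremum norm on $\mathcal X$. We index each split by the interval being split, so our $\eta_\epsilon$ is the $\eta_{\epsilon0}$ of Jara & Hanson.

**DEFINITION 1.** *The* published hypotheses *are the following:*

(i) *the $\eta_\epsilon$ are independent zero-mean Gaussian processes on $\mathcal X$, with continuous paths and continuous covariance kernels $V_\epsilon$;*

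(ii) *$V_\epsilon(x,x)=\sigma_{|\epsilon|}^2$, where $\sigma_m^2=2/\rho(m+1)$ and $\rho$ is positive and increasing with $\sum_j\rho(j)^{-1}<\infty$;*

(iii) *almost surely, every $G_x$ is a probability measure with $G_x(B_{\epsilon0}\mid B_\epsilon)=h\{\eta_\epsilon(x)\}$ for all $\epsilon$;*

(iv) *every $G_x^0$ satisfies $G_x^0\ll G_\theta$ and has a Lebesgue density, and $G_x^0(B_{\epsilon0}\mid B_\epsilon)=h\{f_\epsilon(x)\}$ for all $\epsilon$, where $f_\epsilon$ belongs to the reproducing kernel Hilbert space of $V_\epsilon$.*

The published statement is that (i)–(iv) imply (1).

Set $w_\epsilon(x)=G_x^0(B_\epsilon)$, so that $\sum_{|\epsilon|=m}w_\epsilon(x)=1$ for every $m$. Since $V_\epsilon$ is bounded and continuous, the reproducing property shows that $f_\epsilon$ is bounded and continuous. Hence each $w_\epsilon$, being a finite product of factors $h(\pm f_{\epsilon'})$, is continuous and bounded away from zero. The random suprema below are suprema of lower semicontinuous functions. They can therefore be taken over a countable dense set, and are measurable.

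### 2·2. *An identity for the divergence*

Denote the divergence between the Bernoulli distributions with logits $s$ and $t$ by

$$
k(s,t)=h(s)\log\frac{h(s)}{h(t)}+h(-s)\log\frac{h(-s)}{h(-t)}\geqslant0 .
$$

As a function of $t$, it vanishes with its first derivative at $t=s$, and its second derivative is $h(t)h(-t)\in(0,1/4]$. Thus

$$
k(s,t)\leqslant (s-t)^2/8. \tag{2}
$$

The identity on which the paper rests is

$$
k(s,t)+k(s,-t)=2k(s,0)+2k(0,t). \tag{3}
$$

Indeed, both sides equal $2h(s)\log h(s)+2h(-s)\log h(-s)-\log\{h(t)h(-t)\}$.

Splitting one level at a time gives the chain rule

$$
\sum_{|\epsilon|=J}w_\epsilon(x)\log\frac{w_\epsilon(x)}{G_x(B_\epsilon)}=\sum_{|\epsilon|<J}w_\epsilon(x)\,k\{f_\epsilon(x),\eta_\epsilon(x)\}. \tag{4}
$$

The divergence between two probability measures, finite or not, is the increasing limit of their divergences on refining finite partitions that generate the $\sigma$-field (Gray, 1990, § 5.2). Applying this to $G_x$ and to $G_\theta$, and suppressing $x$ in the summands, we obtain

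$$
D(G_x^0,G_x)=\sum_\epsilon w_\epsilon\,k(f_\epsilon,\eta_\epsilon),\qquad
K(x):=D(G_x^0,G_\theta)=\sum_\epsilon w_\epsilon\,k(f_\epsilon,0). \tag{5}
$$

### 2·3. *An exact criterion*

The two terms on the right of (3) suggest defining

$$
a_J=\sup_x\sum_{|\epsilon|\geqslant J}w_\epsilon\,k(f_\epsilon,0),\qquad
b_J=\sup_x\sum_{|\epsilon|\geqslant J}w_\epsilon\,k(0,\eta_\epsilon).
$$

Both sequences are nonincreasing, with values in $[0,\infty]$. The first is deterministic and is the uniform error made by computing $K$ on the partition at level $J$. The second measures the noise in the late levels of the prior. Appendix A contains the proof of our main result.

**PROPOSITION 1.** *Under the published hypotheses, (1) holds if and only if*

(a) *$a_J\to0$;*

(b) *$b_J\to0$ almost surely; and*

(c) *$\operatorname{pr}(\|\eta_\epsilon\|<\delta)>0$ for every $\epsilon$ and every $\delta>0$.*

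*Condition (c) is automatic when the paths are uniformly continuous, and in particular when $\mathcal X$ is compact. Whether or not (a)–(c) hold, $\sup_xD(G_x^0,G_x)\geqslant\max(\lim a_J,\lim b_J)$ almost surely.*

## 3. EXPLICIT CONDITIONS

### 3·1. *Uniform support*

Hypothesis (ii) controls the processes at each predictor value separately. Its uniform counterpart is that, for some positive numbers $v_m$,

$$
E\|\eta_\epsilon\|^2\leqslant v_{|\epsilon|}\ \text{ for all }\epsilon,\qquad\sum_m v_m<\infty. \tag{6}
$$

This follows from the published hypotheses when $\mathcal X$ is compact and $V_\epsilon=\sigma_{|\epsilon|}^2C$ for a common correlation function $C$. In that case take $v_m=\sigma_m^2E\|\zeta\|^2$, where $\zeta=\eta_\varnothing/\sigma_0$; the expectation is finite because $\zeta$ is a Gaussian process with bounded paths. Under (6), only the condition on the target remains, as we show in Appendix B.

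**PROPOSITION 2.** *Assume the published hypotheses, uniformly continuous paths and (6). Then (1) holds if and only if $a_J\to0$. If $\mathcal X$ is compact, (1) holds if and only if $x\mapsto D(G_x^0,G_\theta)$ is finite and continuous on $\mathcal X$.*

### 3·2. *Averaged support*

When the predictors are sampled from a distribution $\mu$, the relevant divergence is an average over $x$. Neither (6) nor compactness is then needed. The argument is given in Appendix C.

**PROPOSITION 3.** *Assume the published hypotheses, and let $\mu$ be a Borel probability measure on $\mathcal X$. Then $\operatorname{pr}\{\int D(G_x^0,G_x)\,d\mu(x)<\alpha\}>0$ for every $\alpha>0$ if and only if $\int K\,d\mu<\infty$.*

### 3·3. *Existence and absolute continuity*

Our counterexamples must satisfy (iii), which requires countable additivity at all predictor values simultaneously. The next result, proved in Appendix D, provides this. It is a uniform variant of the absolute continuity criterion of Kraft (1964).

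**PROPOSITION 4.** *Assume only (i) and (6). Almost surely, the splits $h\{\eta_\epsilon(x)\}$ define a probability measure $G_x$ for every $x\in\mathcal X$, and $\sup_xD(G_x,G_\theta)<\infty$. In particular, $G_x\ll G_\theta$ for all $x$.*

This also recovers the absolute continuity that Jara & Hanson state for their linear process. There $\eta_\epsilon(x)=z(x)^{\mathrm T}\beta_\epsilon$, with $E|\beta_\epsilon|^2$ proportional to $\rho(|\epsilon|+1)^{-1}$. It suffices to apply Proposition 4 to the processes $z\mapsto z^{\mathrm T}\beta_\epsilon$ on each ball of integer radius.

## 4. COUNTEREXAMPLES

Each example satisfies the published hypotheses, for any $\rho$ allowed by (ii), and violates (1). We take $G_\theta$ to be standard normal, and $\mathcal X=[0,1]$ in the first three examples. For $m\geqslant0$, let $\phi_m$ be the tent function of height one that vanishes outside $(2^{-m-1},2^{-m})$. At any $x$, at most one $\phi_m(x)$ is nonzero.

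*Example* 1 (*Infinite divergence*). Use the Ornstein–Uhlenbeck kernels $V_\epsilon(x,x')=\sigma_{|\epsilon|}^2e^{-|x-x'|}$. Their reproducing kernel Hilbert space consists of the absolutely continuous functions with square-integrable derivative. Condition (6) holds, and so (iii) follows from Proposition 4.

Let every $G_x^0$ be standard Cauchy. Each $f_\epsilon$ is a finite constant, so (iv) holds. However, $K\equiv\infty$. Each level contributes at most $\log2$ to $K$, so $a_J=\infty$ for all $J$. By Proposition 1, $\sup_xD(G_x^0,G_x)=\infty$ almost surely.

*Example* 2 (*Bounded density ratios*). Requiring $K$ to be bounded does not repair the statement. Keep the prior of Example 1, and take $f_\epsilon=\phi_{|\epsilon|}$, which is Lipschitz. If $\phi_m(x)>0$, then $dG_x^0/dG_\theta$ equals $2h\{\phi_m(x)\}$ on $B_{\epsilon0}$ and $2h\{-\phi_m(x)\}$ on $B_{\epsilon1}$, for $|\epsilon|=m$. At all other $x$, $G_x^0=G_\theta$.

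Thus $1/2<dG_x^0/dG_\theta<3/2$ everywhere. Yet

$$
a_J=\sup_x\sum_{m\geqslant J}k\{\phi_m(x),0\}=k(1,0)>0{\cdot}11
$$

for every $J$. Hence $\sup_xD(G_x^0,G_x)>0{\cdot}11$ almost surely. Here (c) holds by compactness and (b) holds by (B3) below, so only (a) fails.

*Example* 3 (*The centring distribution itself*). Let $G_x^0=G_\theta$ for all $x$, so that $f_\epsilon=0$ and (iv) holds for any kernels. Take independent Brownian motions $W_\epsilon$, and put $\zeta_\epsilon(t)=W_\epsilon(t+1)-W_\epsilon(t)$. For positive integers $n_m$, to be chosen, define

$$
\eta_\epsilon(x)=\sigma_m\,\zeta_\epsilon\{n_m\phi_m(x)\},\qquad m=|\epsilon|.
$$

Hypotheses (i) and (ii) hold. Proposition 4, applied to the single predictor value $x=0$, gives a probability measure there. The splits at any other $x$ differ from those at zero on at most one level, so they define a probability measure with a step-function density relative to the one at zero. Thus (iii) holds.

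Since $k(0,t)=\log\cosh(t/2)$, we can choose $t_m$ such that $k(0,\sigma_mt)\geqslant m$ for all $t\geqslant t_m$. The events

$$
\{\zeta_\epsilon(i)\geqslant t_m\text{ for all }|\epsilon|=m\},\qquad i=1,2,\ldots,
$$

are independent and have the same positive probability. Choose $n_m$ so that, with probability at least $1-2^{-m}$, one of the first $n_m$ of them occurs. As $n_m\phi_m$ takes every value in $[0,n_m]$, (5) gives

$$
\operatorname{pr}\Big\{\sup_xD(G_\theta,G_x)\geqslant m\Big\}\geqslant1-2^{-m}.
$$

The supremum is therefore infinite almost surely. Conditions (a) and (c) hold, so only (b) fails.

*Example* 4 (*A noncompact predictor space*). Let $\mathcal X=\{1,1/2,1/3,\ldots\}$, on which every function is continuous, and again let $G_x^0=G_\theta$. Give $\eta_\varnothing$ independent values at distinct points, and make every other $\eta_\epsilon$ constant in $x$. Only the first split varies with $x$, so (iii) holds as in Example 3. We have $a_J=0$, and $Eb_J\leqslant\sum_{m\geqslant J}\sigma_m^2/8$ for $J\geqslant1$ by (2). However, $\|\eta_\varnothing\|=\infty$ almost surely, so only (c) fails.

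## 5. DISCUSSION

Jara & Hanson remark that, when the reproducing kernel Hilbert spaces are dense, every continuous family of conditional densities lies in the support. Example 1 contradicts this, but a corrected version is available. In Proposition 2, membership of the Hilbert space is needed only to make $f_\epsilon$ bounded and continuous and to ensure that $\operatorname{pr}(\|\eta_\epsilon-f_\epsilon\|<\delta)>0$ for all $\delta>0$. These properties pass to uniform limits. For the Ornstein–Uhlenbeck prior of Example 1, therefore, a family of densities with continuous real-valued logits $f_\epsilon$ satisfies (1) if and only if $K$ is finite and continuous.

Our results concern the infinite tree with a fixed centring distribution. Condition (6) is sufficient for (b) whenever $K$ is bounded, but we do not claim that it is necessary. Describing (b) directly in terms of arbitrary covariance kernels is left open.

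## APPENDIX A. PROOF OF PROPOSITION 1

We use the Cameron–Martin theorem: if $f$ belongs to the reproducing kernel Hilbert space of a zero-mean Gaussian process $\zeta$, then the laws of $\zeta$ and $\zeta-f$ have the same null sets (Janson, 1997, Ch. 14). It shows that (c) is equivalent to

$$
\operatorname{pr}(\|\eta_\epsilon-f_\epsilon\|<\delta)>0\quad\text{for all }\epsilon\text{ and all }\delta>0. \tag{A1}
$$

Write $\eta$ for the collection of all the $\eta_\epsilon$, and let

$$
R_J(\eta)=\sup_x\sum_{|\epsilon|\geqslant J}w_\epsilon\,k(f_\epsilon,\eta_\epsilon).
$$

By (5), $R_0(\eta)=\sup_xD(G_x^0,G_x)$. Multiply (3) by $w_\epsilon$, sum and take suprema. Since all terms are nonnegative,

$$
R_J(\eta)\leqslant2a_J+2b_J,\qquad 2\max(a_J,b_J)\leqslant R_J(\eta)+R_J(-\eta). \tag{A2}
$$

*Sufficiency.* By (a), (b) and (A2), there is a $J\geqslant1$ for which the event $\{R_J(\eta)<\alpha/2\}$ has positive probability. Choose $\delta>0$ with $J\delta^2/8<\alpha/2$. By (A1) and independence, the event that $\|\eta_\epsilon-f_\epsilon\|<\delta$ for all $|\epsilon|<J$ also has positive probability. The two events involve disjoint sets of processes, so they are independent. On their intersection, (2) bounds each of the first $J$ levels in (5) by $\delta^2/8$. Hence $R_0(\eta)\leqslant J\delta^2/8+R_J(\eta)<\alpha$.

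*Necessity.* By Kolmogorov's zero-one law, $R_J(\eta)$ decreases almost surely to a constant $r\in[0,\infty]$. So does $R_J(-\eta)$, with the same constant, because $-\eta$ and $\eta$ have the same law. By (A2),

$$
\max(\lim a_J,\lim b_J)\leqslant r\leqslant R_0(\eta)\quad\text{almost surely}.
$$

This is the stated lower bound. If (1) holds, then $r=0$, which gives (a) and (b).

For (c), fix $\epsilon$ and $\delta$, and note that $R_0(\eta)\geqslant w_\epsilon(x)\,k\{f_\epsilon(x),\eta_\epsilon(x)\}$ for every $x$. The weight is bounded away from zero. So is $k(s,t)$ on the set where $|s|\leqslant\|f_\epsilon\|$ and $|t-s|\geqslant\delta/2$, because $k$ is continuous, positive off the diagonal and increasing as $t$ moves away from $s$. A sufficiently small value of $R_0(\eta)$ therefore forces $\|\eta_\epsilon-f_\epsilon\|<\delta$. Thus (1) implies (A1).

*Uniformly continuous paths.* The uniformly continuous functions on the bounded set $\mathcal X$ form a separable Banach space. We recall the standard argument that a zero-mean Gaussian element $\zeta$ of such a space charges every ball about zero. By separability, $\zeta$ lies in some ball of radius $\delta/2$ with positive probability. If $\zeta$ and an independent copy $\zeta'$ both lie in that ball, then $(\zeta-\zeta')/\sqrt2$, which has the law of $\zeta$, has norm less than $\delta$. This proves (c). ∎

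## APPENDIX B. PROOF OF PROPOSITION 2

We use Borell's inequality: a separable zero-mean Gaussian process $\zeta$ with bounded paths satisfies $E\|\zeta\|^2<\infty$ and

$$
\operatorname{pr}(\|\zeta\|\geqslant t)\leqslant2\exp\{-t^2/(8E\|\zeta\|^2)\}
$$

for $t>0$ (van der Vaart & Wellner, 1996, Proposition A.2.1). Under (6), it gives

$$
U_m:=2^{-m}\sum_{|\epsilon|=m}\exp\Big(\frac{\|\eta_\epsilon\|^2}{24v_m}\Big),\qquad
EU_m\leqslant1+\int_0^\infty e^{s}\,2e^{-3s}\,ds=2. \tag{B1}
$$

Let $(p_\epsilon)_{|\epsilon|=m}$ be any probability vector. Apply Young's inequality $ut\leqslant u\log u+e^t$ with $u=2^mp_\epsilon$ and $t=\|\eta_\epsilon\|^2/(24v_m)$, and average over $\epsilon$. The result is a form of the usual entropy inequality,

$$
\frac18\sum_{|\epsilon|=m}p_\epsilon\|\eta_\epsilon\|^2\leqslant3v_m\Big\{\sum_{|\epsilon|=m}p_\epsilon\log(2^mp_\epsilon)+U_m\Big\}. \tag{B2}
$$

Suppose that $\kappa=\sup_xK(x)$ is finite, and take $p_\epsilon=w_\epsilon(x)$. The sum in braces is the divergence of $G_x^0$ from $G_\theta$ on the partition at level $m$, so it is at most $\kappa$. Since $U_m$ does not depend on $x$, (2), (B1) and (B2) give

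$$
Eb_J\leqslant3(\kappa+2)\sum_{m\geqslant J}v_m\longrightarrow0. \tag{B3}
$$

As $b_J$ is nonincreasing, (b) follows.

Now $\kappa\leqslant J\log2+a_J$, so (a) implies that $\kappa$ is finite, and hence implies (b). Condition (c) holds by uniform continuity. Proposition 1 therefore shows that (1) is equivalent to (a).

Finally, the partial sums $\sum_{|\epsilon|<J}w_\epsilon k(f_\epsilon,0)$ are bounded, continuous and increase to $K$. Condition (a) says that $K$ is finite and that this convergence is uniform, which implies that $K$ is continuous. On a compact set, the converse is Dini's theorem. ∎

## APPENDIX C. PROOF OF PROPOSITION 3

Define $\bar a_J$, $\bar b_J$ and $\bar R_J$ by replacing $\sup_x$ with integration against $\mu$. The inequalities (A2) remain valid. By (2) and (ii), $E\bar b_J\leqslant\sum_{m\geqslant J}\sigma_m^2/8$, so $\bar b_J\to0$ almost surely.

If $\int K\,d\mu=\infty$, then $\bar a_J=\infty$ for every $J$. The zero-one argument of Appendix A then gives $\bar R_0(\eta)=\infty$ almost surely.

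If $\int K\,d\mu<\infty$, then $\bar a_J\to0$ by dominated convergence. Hence $\operatorname{pr}\{\bar R_J(\eta)<\alpha/2\}>0$ for some $J$. By (2), the earlier levels contribute at most

$$
\frac18\sum_{|\epsilon|<J}\int(\eta_\epsilon-f_\epsilon)^2\,d\mu .
$$

Each $\eta_\epsilon$ is a zero-mean Gaussian element of the separable space $L^2(\mu)$. By the last paragraph of Appendix A and the Cameron–Martin theorem, it charges every $L^2(\mu)$ ball about $f_\epsilon$. The displayed sum is thus less than $\alpha/2$ with positive probability, and it is independent of $\bar R_J(\eta)$. ∎

## APPENDIX D. PROOF OF PROPOSITION 4

Put $p_\varnothing=1$, $p_{\epsilon0}=p_\epsilon h(\eta_\epsilon)$ and $p_{\epsilon1}=p_\epsilon h(-\eta_\epsilon)$, and let $L_m(x)=\sum_{|\epsilon|=m}p_\epsilon(x)\log\{2^mp_\epsilon(x)\}$. Then $L_0=0$, and the chain rule, (2) and (B2) give

$$
L_{m+1}=L_m+\sum_{|\epsilon|=m}p_\epsilon\,k(\eta_\epsilon,0)\leqslant(1+3v_m)L_m+3v_mU_m .
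$$

By induction,

$$
\sup_{m,x}L_m(x)\leqslant3\exp\Big(3\sum_jv_j\Big)\sum_jv_jU_j .
$$

The right side has finite expectation by (B1). Fix an outcome at which it is finite, and any $x$.

The functions $g_m$ equal to $2^mp_\epsilon(x)$ on $B_\epsilon$, for $|\epsilon|=m$, form a nonnegative martingale under $G_\theta$. The integrals $\int g_m\log g_m\,dG_\theta=L_m(x)$ are bounded, so the martingale is uniformly integrable and converges in $L^1(G_\theta)$. Its limit is the density of a probability measure $G_x$ with $G_x(B_\epsilon)=p_\epsilon(x)$ for all $\epsilon$. Moreover, $D(G_x,G_\theta)=\lim_mL_m(x)$, which is bounded uniformly in $x$. ∎
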